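\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\begin{document}
\title{A Short Proof of Convergence for Federated Learning\\ with Geometric Median Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorems of Zuo et al.\ for the Robust Average Gradient Algorithm (RAGA). The theorems cover non-convex and strongly-convex losses, heterogeneous data, any number of local updates, and any Byzantine share of the data below one half. Our proof has one lemma, obtained by moving an approximate geometric median about halfway toward a reference point. The lemma is sharp, and this allows gradient noise, heterogeneity and local drift to be handled together by the triangle inequality. The resulting bounds imply the original ones with their exact constants, after a necessary correction of one index. They also reduce the factor multiplying noise, heterogeneity and drift from order $(2C_\alpha-1)^{-2}$ to order $(2C_\alpha-1)^{-1}$, where $C_\alpha$ is the honest share of the data.
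\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, a server trains a model from updates that users compute on their own data. These updates can differ from the gradient of the global loss for two reasons. Byzantine users may send anything. Honest users hold different datasets, sample them at random, and drift away from the global model during local training.

Zuo et al.~\cite{zuo} address both problems with RAGA. Each honest user uploads the average of its local stochastic gradients, and the server steps along an approximate weighted geometric median of the uploads. Their main result bounds the gradient norm for smooth non-convex losses. A companion theorem bounds the optimality gap for strongly-convex losses. We reprove both. Throughout, $C_\alpha>1/2$ is the honest share of the data and $r=2C_\alpha-1$ is the honest margin.

\subsection{Related Works}

The usual proof that the geometric median is robust compares its objective value with the value at a reference point, and applies the triangle inequality to every term. Versions of this argument appear in \cite{lopuhaa,minsker,cohen}. It is used for distributed learning in \cite{wu,pillutla,nnm,zuo} and more recently in \cite{bolatov,sharma}. It bounds the error by a first moment of the honest points divided by $r$. Squaring and applying Jensen's inequality then gives a second-moment bound of order $r^{-2}$.

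Minsker \cite[Lemma 2.1]{minsker} also has a Hilbert space argument, which differentiates the objective at an exact median in the direction of the reference point. It gives order $r^{-1}$ for the squared error when the honest points lie in a ball. This is the closest precursor of our lemma, and we take the direction of motion from it. RAGA needs approximate medians and second moments, so we take a finite step in that direction. We estimate the step with the quadratic upper bound on a distance that underlies Weiszfeld's algorithm \cite{beck}. We do not know of an earlier statement of the resulting inequality. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\caption{Coefficient of the squared honest spread in bounds on the squared error of the median.}
\label{tab}
\begin{tabular}{cccc}
\toprule
Reference & Median & Squared spread & Coefficient\\
\midrule
\cite{minsker} & exact & squared radius & $C_\alpha^2/r$\\
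\cite{nnm} & exact & variance & $4C_\alpha^2/r^2$\\
\cite{wu,zuo} & approximate & second moment & $8C_\alpha^2/r^2$\\
This paper & approximate & second moment & $4C_\alpha/r$ \ ($2C_\alpha/r$ if exact)\\
\bottomrule
\end{tabular}
\end{table}

Once the aggregation error is bounded, convergence follows from the standard analysis of gradient descent with errors \cite{stich}. Gaucher et al.~\cite{gaucher} develop this reduction systematically, and other general analyses are given in \cite{nnm,ruan,sharma}. These works do not cover RAGA's local updates. Local updates are treated in \cite{fedro}, for equal weights and sufficiently small learning rates, with the robustness of the aggregator as a hypothesis. For the statements considered here, the only earlier proof we know is that of \cite{zuo}.

\subsection{Motivations and Contributions}

The proof in \cite{zuo} rests on three lemmas. One is the median bound just described. Another bounds the aggregation error: it expands the squared error of an honest upload, cancels a cross term by unbiasedness, separates heterogeneity from drift, and expands the squared drift. The third bounds the second moment of the aggregate.

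One would like to skip these expansions and simply add the three sources of error. Doing so can cost a factor of two, so with the usual median bound it does not recover the theorem. Our median bound is better by a factor $2C_\alpha/r\ge2$, which covers this cost. The contributions are the following.
\begin{itemize}
\item We bound the error of an approximate median directly by the honest second moment. The proof has two displayed lines and needs no conversion from first moments.
\item We replace the other two lemmas by the triangle inequality for the root-mean-square norm. No cross term arises, so the gradient noise may be biased and dependent. The final descent and contraction steps are the standard ones, as in \cite{zuo}.
\item We obtain both theorems of \cite{zuo} under weaker assumptions and with smaller error terms. Examples show that the lemma is exact and that the order $1/r$ of the heterogeneity term cannot be improved.
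\end{itemize}

\subsection{Organization and Notation}

Sections~\ref{sec:problem} and~\ref{sec:raga} recall the problem and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\emph{Notation:} The Euclidean norm is $\norm{\cdot}$, and $a_+=\max\{a,0\}$. For a random vector $\bm X$ we write $\rms{\bm X}=(\E\norm{\bm X}^2)^{1/2}$. This is the $L^2$ norm, so it satisfies the triangle inequality. Empty sums are $0$ and empty products are $1$.

\section{Problem Statement}\label{sec:problem}

User $m\in\{1,\dots,M\}$ holds a share $\alpha_m$ of the data, where $\sum_m\alpha_m=1$, and has a differentiable local loss $F_m:\R^p\to\R$. The goal is to minimize $F=\sum_m\alpha_mF_m$. A fixed set $\cH$ of users, unknown to the server, is honest. We assume that
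\[
C_\alpha=\sum_{m\in\cH}\alpha_m>\frac12,
\qquad\text{so that}\qquad 0<r=2C_\alpha-1\le C_\alpha .
\]

\section{Aggregation Strategy: RAGA}\label{sec:raga}

The algorithm of \cite{zuo} has deterministic parameters: local step counts $K^t\ge1$, local learning rates $\eta_m^{t,k}\ge0$, global learning rates $\eta^t>0$, and a tolerance $\epsilon\ge0$. The initial model $\bm w^1$ is fixed, or random with finite second moment. Round $t$ has two steps.

\textbf{Step 1 (Local Updates).} Honest user $m$ starts from $\bm w_m^{t,0}=\bm w^t$. For $k=1,\dots,K^t$ it computes a mini-batch gradient $\bm g_m^{t,k}$ of $F_m$ at $\bm w_m^{t,k-1}$ and takes a step. It then uploads the average $\bm z_m^t$:
\[
\bm w_m^{t,k}=\bm w_m^{t,k-1}-\eta_m^{t,k}\bm g_m^{t,k},
\qquad
\bm z_m^t=\frac1{K^t}\sum_{k=1}^{K^t}\bm g_m^{t,k}.
\]
A Byzantine user uploads an arbitrary random vector $\bm z_m^t$, which may depend on all honest computations.

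\textbf{Step 2 (Aggregation).} Call $\bm z$ an \emph{$\epsilon$-median} of $\bm z_1,\dots,\bm z_M$ if
\[
\Phi(\bm z)\le\min_{\bm v}\Phi(\bm v)+\epsilon,
\qquad\text{where}\quad
\Phi(\bm v)=\sum_{m=1}^M\alpha_m\norm{\bm v-\bm z_m}.
\]
The server computes an $\epsilon$-median $\bm z^t$ of the uploads and broadcasts $\bm w^{t+1}=\bm w^t-\eta^t\bm z^t$.

\section{Analysis of Convergence and Robustness}\label{sec:analysis}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a:smooth}
The gradient $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{a:convex}
For some $\mu>0$ and all $\bm v,\bm w$, we have $\langle\nabla F(\bm v)-\nabla F(\bm w),\bm v-\bm w\rangle\ge\mu\norm{\bm v-\bm w}^2$. The minimizer of $F$ is denoted by $\bm w^*$.
\end{assumption}

\begin{assumption}[Moments Along the Run]\label{a:moments}
For all $m\in\cH$ and all $t,k$, writing $\bm x=\bm w_m^{t,k-1}$,
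\[
\rms{\bm g_m^{t,k}-\nabla F_m(\bm x)}\le\sigma,\qquad
\rms{\nabla F_m(\bm x)-\nabla F(\bm x)}\le\theta,\qquad
\rms{\bm g_m^{t,k}}\le\Gamma .
\]
\end{assumption}

Assumption~\ref{a:smooth} is part of Assumption~1 of \cite{zuo}. Assumptions 3--6 of \cite{zuo} require, at every point, unbiased mini-batch gradients with variance at most $\sigma^2$, together with $\norm{\nabla F_m-\nabla F}\le\theta$ and $\norm{\nabla F_m}\le G$. Since a second moment is the squared norm of the mean plus the variance, they imply our Assumption~\ref{a:moments} with
\[
\Gamma^2=G^2+\sigma^2 .
\]

Assumption~\ref{a:convex} is used only in Theorem~\ref{t:convex}. It is strong convexity in the usual sense, which is the property that \cite{zuo} names and uses in its proof. The formula displayed there is only a lower bound on the norm of a gradient difference, which a concave quadratic also satisfies.

\subsection{Convergence Analysis}

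Our bounds involve the two constants
\begin{equation}\label{e:ours}
A^t=\frac4r\sum_{m\in\cH}\alpha_m\bigl(\sigma+\theta+L\Gamma\tau_m^t\bigr)^2+\frac{2\epsilon^2}{r^2},
\qquad
Z=\frac{4C_\alpha\Gamma^2}{r}+\frac{2\epsilon^2}{r^2},
\end{equation}
where $\tau_m^t=\frac1{K^t}\sum_{k=1}^{K^t}\sum_{i<k}\eta_m^{t,i}$. The corresponding constants of \cite{zuo} are
\[
\bar A^t=\Delta^t+\frac{8C_\alpha^2\sigma^2}{r^2}+\frac{2\epsilon^2}{r^2},
\qquad
\bar Z=\frac{8C_\alpha^2\Gamma^2}{r^2}+\frac{2\epsilon^2}{r^2},
\]
where
\[
\Delta^t=\frac{16C_\alpha}{r^2}\sum_{m\in\cH}\alpha_m\bigl(\theta^2+L^2\Gamma^2D_m^t\bigr),
\qquad
D_m^t=\frac1{K^t}\sum_{k=2}^{K^t}(k-1)\sum_{i<k}(\eta_m^{t,i})^2 .
\]
The Cauchy--Schwarz inequality gives $(\tau_m^t)^2\le\frac1{K^t}\sum_k(\sum_{i<k}\eta_m^{t,i})^2\le D_m^t$ and $(a+b+c)^2\le2a^2+4b^2+4c^2$. As $r\le C_\alpha$, it follows that
\begin{equation}\label{e:compare}
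A^t\le\frac r{C_\alpha}\Bigl(\Delta^t+\frac{8C_\alpha^2\sigma^2}{r^2}\Bigr)+\frac{2\epsilon^2}{r^2}\le\bar A^t,
\qquad Z\le\bar Z .
\end{equation}
Both theorems below therefore remain true with $\bar A^t,\bar Z$ in place of $A^t,Z$.

\subsubsection{Case I: Smooth Loss}
Here $F$ need not be convex, and the learning rates may be arbitrarily large.

\begin{theorem}\label{t:smooth}
Under Assumptions~\ref{a:smooth} and~\ref{a:moments}, for every $T\ge1$,
\begin{equation}\label{e:main}
\sum_{t=1}^T\eta^t\,\E\norm{\nabla F(\bm w^t)}^2
\le2\,\E\bigl\{F(\bm w^1)-F(\bm w^{T+1})\bigr\}
+\sum_{t=1}^T\eta^t\bigl(A^t+(L\eta^t-1)_+Z\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

\begin{rem}
\begin{itemize}
\item Replace $A^t,Z$ by $\bar A^t,\bar Z$ in \eqref{e:main} and divide by $\sum_t\eta^t$. This gives Theorem~1 of \cite{zuo} term by term. The factor $\eta^t(L\eta^t-1)_+$ is written there as $p^t(\eta^t)^2L-p^t\eta^t$, where $p^t$ is the indicator of $\eta^t>1/L$.
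\item The only difference is that \cite{zuo} prints $F(\bm w^T)$ for $F(\bm w^{T+1})$. This is an index slip. The sum in its proof also telescopes to $F(\bm w^{T+1})$, and Example~\ref{ex:index} shows that the printed version fails. The convergence rates are unaffected.
\item Suppose that $F$ is bounded below. Take $K^t=K$ and $\eta_m^{t,k}=\eta^t=\frac{\eta_0}L(t+c)^{-1/3-\delta}$, with $0<\eta_0\le1$, $c\ge0$ and $0<\delta<2/3$. Then $(L\eta^t-1)_+=0$ and $D_m^t=\mathcal O((\eta^t)^2)$. Moreover, $\sum_t(\eta^t)^3<\infty$, while $\sum_{t\le T}\eta^t$ has order $T^{2/3-\delta}$. By \eqref{e:compare} and \eqref{e:main},
\[
\frac{\sum_{t=1}^T\eta^t\,\E\norm{\nabla F(\bm w^t)}^2}{\sum_{t=1}^T\eta^t}
\le\frac{8C_\alpha(\sigma^2+2\theta^2)}r+\frac{2\epsilon^2}{r^2}
+\mathcal O\Bigl(\frac1{T^{2/3-\delta}}\Bigr).
\]
This is the rate of \cite{zuo}, with the first term smaller by the factor $r/C_\alpha$.
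\end{itemize}
\end{rem}

\subsubsection{Case II: Smooth and Strongly-Convex Loss}
The same constant $A^t$ controls the optimality gap.

\begin{theorem}\label{t:convex}
Let Assumptions~\ref{a:smooth}--\ref{a:moments} hold. Choose any $\lambda^t\in(0,1)$ and put $\gamma^t=\bigl(1-2\mu\eta^t+L^2(\eta^t)^2\bigr)/(1-\lambda^t)$. For every $T\ge1$,
\[
\E\bigl\{F(\bm w^T)-F(\bm w^*)\bigr\}
\le\frac L2\,\E\norm{\bm w^1-\bm w^*}^2\prod_{t=1}^{T-1}\gamma^t
+\frac L2\sum_{t=1}^{T-1}\frac{(\eta^t)^2}{\lambda^t}A^t\prod_{i=t+1}^{T-1}\gamma^i .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

\begin{rem}
\begin{itemize}
\item With $\bar A^t$ in place of $A^t$, this is Theorem~2 of \cite{zuo}. The exponents $q^t$ used there only delete the factor $\gamma^T$ from the last product.
\item Take $\eta^t=\eta<\mu/L^2$ and $\lambda^t=\mu\eta$. Then $\gamma^t$ is a constant smaller than $1$, so the first term decays geometrically. The second is at most $\frac{L(1-\mu\eta)}{2\mu(\mu-L^2\eta)}\sup_tA^t$.
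\item A strongly-convex function cannot have a bounded gradient on all of $\R^p$, so the global assumptions of \cite{zuo} conflict in this case. Assumption~\ref{a:moments} avoids the conflict, because it concerns only the points that the algorithm visits.
\end{itemize}
\end{rem}

\section{Examples}\label{sec:examples}

The following examples concern the sharpness of the statements. The proofs do not use them.

\begin{example}[The final index]\label{ex:index}
Take a single honest user with $F(w)=\sin w$, exact gradients and exact aggregation. Then $L=G=1$ and $\sigma=\theta=\epsilon=0$. Let $w^1=0$ and $T=K^1=\eta^1=1$, so that $A^1=\bar A^1=0$. With $F(w^T)$ in place of $F(w^{T+1})$, the bound would read $1\le0$.
\end{example}

\begin{example}[Equality in the median bound]
We show that the first inequality of Lemma~\ref{l:median} in Appendix~\ref{app:smooth} is exact. On the real line, take $y=0$ and $a>0$. Put honest weight $1/2$ at $0$, honest weight $r/2$ at $a$, and all Byzantine weight at $z=a+\epsilon/r$. The convex function $\Phi$ has slope $0$ on $(0,a)$ and slope $r$ on $(a,z)$, so $z$ is an $\epsilon$-median. Here $V=ra^2/2$, and hence $|z-y|=\sqrt{2V/r}+\epsilon/r$.
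\end{example}

\begin{example}[The order $1/r$ is necessary]
Let $C_\alpha<1$, $\theta>0$ and $d=(1-C_\alpha)\theta/\sqrt r$. On $\R^2$, take two honest users of weight $C_\alpha/2$ with losses $d\sin w_1\pm\theta\sin w_2$, and one Byzantine user with loss $d\sin w_1$. Then $F=d\sin w_1$, and the heterogeneity is at most $\theta$.

Start at $\bm0$ with $K^t=1$ and $\sigma=\epsilon=0$. The honest uploads are $(d,\pm\theta)$. Let the Byzantine upload be $\bm0$. At $\bm0$, the honest part of $\Phi$ has a gradient of norm $C_\alpha d/\sqrt{d^2+\theta^2}=1-C_\alpha$, which a subgradient of the Byzantine term cancels. So $\bm0$ is a median, and RAGA can stay at $\bm0$ forever with $\norm{\nabla F}^2=(1-C_\alpha)^2\theta^2/r$. As $C_\alpha\downarrow1/2$, this has the same order as $A^t=4C_\alpha\theta^2/r$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Both convergence theorems for RAGA follow from one inequality for the approximate geometric median, the triangle inequality, and the standard gradient step. Comparing the median with a point about halfway to the target produces the honest second moment directly. The constant gained in this way makes a separate analysis of noise and drift unnecessary, and gives the correct order for the heterogeneity term as the Byzantine share approaches one half.

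\begin{thebibliography}{99}
\bibitem{zuo} S. Zuo, X. Yan, R. Fan, H. Hu, H. Shan, T. Q. S. Quek, and P. Zhao, ``Federated learning resilient to Byzantine attacks and data heterogeneity,'' \emph{IEEE Trans. Mobile Comput.}, 2025. arXiv:2403.13374.
\bibitem{lopuhaa} H. P. Lopuha\"a and P. J. Rousseeuw, ``Breakdown points of affine equivariant estimators of multivariate location and covariance matrices,'' \emph{Ann. Statist.}, vol. 19, no. 1, 1991.
\bibitem{minsker} S. Minsker, ``Geometric median and robust estimation in Banach spaces,'' \emph{Bernoulli}, vol. 21, no. 4, pp. 2308--2335, 2015.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford, ``Geometric median in nearly linear time,'' in \emph{Proc. STOC}, 2016.
\bibitem{wu} Z. Wu, Q. Ling, T. Chen, and G. B. Giannakis, ``Federated variance-reduced stochastic gradient descent with robustness to Byzantine attacks,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
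\bibitem{pillutla} K. Pillutla, S. M. Kakade, and Z. Harchaoui, ``Robust aggregation for federated learning,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.
\bibitem{nnm} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{Proc. AISTATS}, 2023. arXiv:2302.01772.
\bibitem{bolatov} A. Bolatov, S. Horv\'ath, M. Tak\'a\v{c}, and E. Gorbunov, ``Byzantine-robust optimization under $(L_0,L_1)$-smoothness,'' arXiv:2603.12512.
\bibitem{sharma} A. Sharma, K. Parewa, and S. Kumar, ``Mechanized verification of Byzantine-resilient gradient aggregation in federated learning,'' arXiv:2612.46395.
\bibitem{beck} A. Beck and S. Sabach, ``Weiszfeld's method: Old and new results,'' \emph{J. Optim. Theory Appl.}, vol. 164, 2015.
\bibitem{stich} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051.
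\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329.
\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179.
\bibitem{fedro} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, and S. Voitovych, ``Byzantine-robust federated learning: Impact of client subsampling and local updates,'' in \emph{Proc. ICML}, 2024. arXiv:2402.12780.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{t:smooth}}\label{app:smooth}

We use one deterministic lemma, proved in Appendix~\ref{app:median}.

\begin{lemma}\label{l:median}
Let $\bm z$ be an $\epsilon$-median of $\bm z_1,\dots,\bm z_M$. For any $\bm y\in\R^p$, put $V=\sum_{m\in\cH}\alpha_m\norm{\bm z_m-\bm y}^2$. Then
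\[
\norm{\bm z-\bm y}\le\sqrt{\frac{2V}r}+\frac\epsilon r,
\qquad\text{and hence}\qquad
\norm{\bm z-\bm y}^2\le\frac{4V}r+\frac{2\epsilon^2}{r^2}.
\]
\end{lemma}

Let $m\in\cH$. Adding up the local steps gives $\rms{\bm w_m^{t,k-1}-\bm w^t}\le\Gamma\sum_{i<k}\eta_m^{t,i}$. The triangle inequality through $\nabla F_m(\bm w_m^{t,k-1})$ and $\nabla F(\bm w_m^{t,k-1})$ therefore gives
\[
\rms{\bm g_m^{t,k}-\nabla F(\bm w^t)}\le\sigma+\theta+L\Gamma\sum_{i<k}\eta_m^{t,i}.
\]
Averaging over $k$, we get $\rms{\bm z_m^t-\nabla F(\bm w^t)}\le\sigma+\theta+L\Gamma\tau_m^t$, and likewise $\rms{\bm z_m^t}\le\Gamma$. Apply Lemma~\ref{l:median} to each outcome, with $\bm y=\nabla F(\bm w^t)$ and with $\bm y=\bm0$, and take expectations. By the definitions \eqref{e:ours},
\begin{equation}\label{e:error}
\E\norm{\bm z^t-\nabla F(\bm w^t)}^2\le A^t,
\qquad
\E\norm{\bm z^t}^2\le Z .
\end{equation}
In particular, every $\bm w^t$ has finite second moment. So $F(\bm w^t)$ and $\norm{\nabla F(\bm w^t)}^2$ are integrable, by smoothness.

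Smoothness also gives
\begin{align*}
2\bigl(F(\bm w^{t+1})-F(\bm w^t)\bigr)
&\le-2\eta^t\langle\nabla F(\bm w^t),\bm z^t\rangle+L(\eta^t)^2\norm{\bm z^t}^2\\
&=\eta^t\Bigl(\norm{\bm z^t-\nabla F(\bm w^t)}^2+(L\eta^t-1)\norm{\bm z^t}^2-\norm{\nabla F(\bm w^t)}^2\Bigr).
\end{align*}
Replace $L\eta^t-1$ by its positive part, take expectations using \eqref{e:error}, and sum over $t=1,\dots,T$. The result is \eqref{e:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:convex}}\label{app:convex}

Write $\bm w^{t+1}-\bm w^*=\bm a+\bm b$, where $\bm a=\bm w^t-\bm w^*-\eta^t\nabla F(\bm w^t)$ and $\bm b=\eta^t(\nabla F(\bm w^t)-\bm z^t)$. Since $\nabla F(\bm w^*)=\bm0$, Assumptions~\ref{a:smooth} and~\ref{a:convex} give $\norm{\bm a}^2\le(1-2\mu\eta^t+L^2(\eta^t)^2)\norm{\bm w^t-\bm w^*}^2$. Convexity of $\norm{\cdot}^2$ and \eqref{e:error} then yield
\[
\E\norm{\bm w^{t+1}-\bm w^*}^2
\le\frac{\E\norm{\bm a}^2}{1-\lambda^t}+\frac{\E\norm{\bm b}^2}{\lambda^t}
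\le\gamma^t\,\E\norm{\bm w^t-\bm w^*}^2+\frac{(\eta^t)^2}{\lambda^t}A^t .
\]
We have $\gamma^t\ge0$ because $\mu\le L$. Iterate over $t=1,\dots,T-1$ and use $F(\bm w^T)-F(\bm w^*)\le\frac L2\norm{\bm w^T-\bm w^*}^2$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{l:median}}\label{app:median}

Translate so that $\bm y=\bm0$. If $\norm{\bm z}\le\epsilon/r$, there is nothing to prove. Otherwise write $\bm z=(2\rho+\epsilon/r)\bm u$ with $\rho>0$ and $\norm{\bm u}=1$. We compare $\bm z$ with the point $\rho\bm u$, which lies at distance $h=\rho+\epsilon/r$ from it. For every $\bm x$, the arithmetic--geometric mean inequality gives
\[
\norm{\rho\bm u-\bm x}
\le\frac{\rho^2+\norm{\rho\bm u-\bm x}^2}{2\rho}
=\langle\bm u,\bm z-\bm x\rangle-h+\frac{\norm{\bm x}^2}{2\rho}
\le\norm{\bm z-\bm x}-h+\frac{\norm{\bm x}^2}{2\rho}.
\]
Use this for the honest points, and use $\norm{\rho\bm u-\bm x}\le\norm{\bm z-\bm x}+h$ for the Byzantine points. The honest weight exceeds the Byzantine weight by $r$, so
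\[
-\epsilon\le\Phi(\rho\bm u)-\Phi(\bm z)\le\frac V{2\rho}-rh=\frac V{2\rho}-r\rho-\epsilon .
\]
Thus $2\rho\le\sqrt{2V/r}$, which is the claim. \hfill$\blacksquare$

\end{document}
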